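# Finite-Sample and Near-Minimax Guardrail Selection Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that picks a treatment allocation from a randomized log often has to certify that a designated group loses no more than a stated tolerance. With network interference, the certificate depends on exposures that the log seldom or never records. Kim, Byun, and Jang (2026) bound the resulting bias given the logged assignments. They obtain an unsafe-selection probability of at most $\alpha+o(1)$ on a fixed graph, a limit in which every exposure is eventually well observed. We propose design-averaged guardrail selection (DAGuard), which bounds the bias after averaging over the randomization. Given a correct exposure mapping and known bounds on curvature and noise covariance, its unsafe-selection probability is at most $\alpha$ for every graph and every number of rounds. The rule is also near-minimax for each candidate. On bounded-degree graphs, at any noise level, a logarithmic factor more rounds brings it within a factor $1+\varepsilon$ of the smallest safety margin that any rule can certify. For growing degrees and $m$ guarded units, we determine that margin up to $o(m)$. Rules that are valid given the assignments can need nearly $m$ times as many rounds as DAGuard.

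## 1 Introduction

Consider a ride-hailing service deciding where to pay a driver bonus. A bonus in one zone pulls drivers out of adjacent zones, so the service wants assurance that its poorly served zones lose at most a fixed number of trips. Its evidence is a log of time slots with randomly placed bonuses. A deliberate allocation may surround a zone with bonuses, which random placement almost never does.

Kim, Byun, and Jang [14] formalize this decision and propose ESGuard. Their rule extrapolates each unit's response from its recorded exposures, sums worst-case bias bounds over units, and subtracts a bootstrap band. Their Theorem 1 bounds the conditional bias in finite samples. It also shows that an unsafe allocation is selected with probability at most $\alpha+o(1)$ as the log grows on a fixed graph. The proof of the second claim waits until every exposure has its own bin, at which point the bias bound is zero. The theorem therefore gives no safety guarantee while exposures are sparse, and it does not say when a safe allocation will pass.

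We address both questions with design-averaged guardrail selection (DAGuard). The guardrail is a sum over $m$ units, so it can be estimable when none of its terms is. If a needed exposure has probability $p$ and the log has $R\ll1/p$ rounds, most units never record it, and a conditional bound charges each of them the worst case. Yet about $Rmp$ randomly chosen units do record it. Their errors can correct the total for the whole group. DAGuard chooses the amount of this correction by a convex program and applies a robust mean bound to the resulting round-level scores.

Our contributions are:

- **Finite-sample safety.** We replace $\alpha+o(1)$ by $\alpha$ on every graph and for every $R$. We remove the slope, kurtosis, no-dominance, and lower eigenvalue conditions of [14], and weaken independence of the noise to a martingale condition. In exchange, the upper covariance bound must be known. Some such knowledge is necessary for any finite-sample guarantee.
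- **Near-minimax power.** For each graph and candidate, we compare the margin that DAGuard needs with the least margin attainable by any rule. The comparison holds for all curvature bounds and noise levels.
- **The cost of conditioning.** For growing degrees we find the optimal margin with its leading constant. We show that conditionally valid rules, and ESGuard itself, can need a margin nearly $\sqrt m$ times larger.

## 2 Related Work

**Safe policy selection.** High-confidence policy improvement [22], Learn then Test [1], and CSPI-MT [7] turn valid tests of candidates into safe selections. Wang [24] finds the optimal sequential cost of certifying a policy improvement as the error level tends to zero. Dal Torrione, Park, and Forastiere [8] give finite-sample bounds for weighting estimators of stochastic policies under partial interference. These works do not address extrapolation to rare exposures. The closest work is [14], from which we take the problem, the sample split, and selection by simultaneous lower bounds.

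**Bias-aware inference.** The duality between linear weights and a modulus of continuity is due to Donoho [10]. Armstrong and Kolesár [2, 3] and Imbens and Wager [12] develop it for fixed designs, with exact results under Gaussian noise and asymptotic results otherwise. Hirshberg and Wager [11] combine optimized weights with a regression adjustment. For random designs, Mou et al. [17] prove a modulus lower bound on squared error and attain it for kernel classes. Robins and Ritov [19] showed that ignoring known assignment probabilities can be costly, a point also discussed in [3]. Theorem 2 quantifies this effect for network guardrails.

**Estimation under interference.** We use exposure mappings as in [4]. Recent minimax theory treats squared error with fixed potential outcomes under magnitude restrictions [13], and Delarue and Lobel [9] optimize static estimators under bounded interference. Loomba and Eckles [15] trade bias against variance for Bernoulli target policies. Our bounds concern one-sided certification of a deterministic allocation with noisy outcomes and smooth unit-specific responses.

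**Proof tools.** We use Catoni's influence function [6] in the supermartingale form of [23], and the variance drop lemma of Madiman and Barron [16]. Our lower bound compares two product priors, as Polyanskiy and Wu [18] do for separable functionals. Karwa and Airoldi [13] also place priors on rarely observed potential outcomes.

## 3 Problem Formulation

**Units, allocations, and exposure.** The $n$ units form a simple graph without isolated nodes. Unit $i$ has neighbor set $N_i$ and degree $d_i$. Under $a\in\{0,1\}^n$, its exposure is $e_i(a)=\sum_{j\in N_i}a_j/d_i$, and we write $x_i(a)=(a_i,e_i(a))$. For the guarded group $P$, let
$$m=|P|,\qquad d=\max_{i\in P}d_i,\qquad k=\max_j\#\{i\in P: j\in N_i\cup\{i\}\}.$$
The overlap $k$ is at most one plus the maximum degree of the graph.

**Gain and guardrail.** Let $\mu_i(t,e)$ be the mean outcome at own treatment $t$ and exposure $e$. The guardrail effect is
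$$G_\mu(a)=\sum_{i\in P}\bigl[\mu_i(x_i(a))-\mu_i(0,0)\bigr],$$
written $G(a)$ for the true $\mu$. The gain $W(a)$ is the same sum over all units. For a tolerance $s>0$, we call $a$ unsafe if $G(a)<-s$. An allocation that leaves all of $P$ at $(0,0)$ is safe and passes automatically, so we consider only the others.

A *cell* is a triple $c=(i,t,e)$ with $i\in P$, $t\in\{0,1\}$, and $e\in\{0,1/d_i,\dots,1\}$. There are $J\le 2m(d+1)$ cells. With $\mu_c=\mu_i(t,e)$, we have $G_\mu(a)=\sum_c g_c(a)\mu_c$ for known coefficients $g_c(a)\in\{-1,0,1\}$.

**Logged rounds.** The log is $(a^r,y^r)_{r\le R}$ with $R=2T$. We assume the following, for known $\rho\in(0,1)$ and $M_i,\sigma_i>0$.

- **(A1)** The assignment $a^r$ is independent of earlier rounds and has independent Bernoulli$(\rho)$ entries. The noise $\xi_i^r=y_i^r-\mu_i(x_i(a^r))$ has mean zero given $a^r$ and earlier rounds.
- **(A2)** The response $\mu$ lies in $\mathcal F$, the class in which each $\mu_i(t,\cdot)$, $i\in P$, has an $M_i$-Lipschitz derivative on $[0,1]$.
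- **(A3)** Given $a^r$ and earlier rounds, $\operatorname{Cov}\bigl((\xi^r_i)_{i\in P}\bigr)\preceq\operatorname{diag}(\sigma_i^2)$.

For $c=(i,t,e)$, write $\sigma_c=\sigma_i$, $M_c=M_i$, $y_c^r=y_i^r$, and $I_c^r=\mathbf 1\{x_i(a^r)=(t,e)\}$. The visit probability $p_c=\mathbb E I_c^r$ is positive and known. Let
$$q=\min_{i\in P,\;t}\ \max_{0\le j<d_i}\ \min\{p_{(i,t,j/d_i)},\,p_{(i,t,(j+1)/d_i)}\}.$$
This quantity concerns only each unit's most common exposures. It does not restrict how rare a candidate's exposures are.

**Safety target and certification margin.** Fix $\alpha\in(0,1/4]$. A rule returns an allocation $\hat a$ or abstains. As in [14], the target is
$$\mathrm{viol}=\Pr[\hat a\text{ is selected and }G(\hat a)<-s]\le\alpha,$$
with probability taken over the whole log.

Always abstaining meets this target, so we also need a benchmark for power. The *certification margin* $\Delta_R(a)$ is the infimum of all $\Delta\ge0$ for which some test on $R$ rounds, under every law satisfying (A1)–(A3),

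- passes with probability at most $\alpha$ if $G(a)<-s$, and
- passes with probability at least $1-\alpha$ if $G(a)\ge -s+\Delta$.

Any rule that meets the safety target gives a test $\mathbf 1\{\hat a=a\}$ with the first property. No such rule can therefore deploy $a$ reliably at a margin below $\Delta_R(a)$, even if $a$ is its only candidate.

## 4 Method

The first $T$ rounds form the training half and the rest form the calibration half. Fix a bound $K$ on the number of candidates, and define
$$L=\log\frac{2K}{\alpha},\qquad \Lambda=\log\frac{8JT}{\alpha},\qquad \delta=\sqrt{\frac{8L}{T-4L}},$$
$$\varphi(x)=\operatorname{sign}(x)\log\bigl(1+|x|+x^2/2\bigr).$$
If $T\le4L$, the rule abstains and is trivially safe. We assume $T>4L$ from now on.

### 4.1 Candidate generation and envelopes

Any procedure may use the training half to produce a set $\mathcal C$ of at most $K$ budget-feasible candidates. The training half also gives each cell a rough estimate $\tilde\mu_c$ and a radius $H_c$, as follows.

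Call $c$ *usable* if it has $n_c>2\Lambda$ training visits. For a usable cell, set $u_c=\sigma_c\sqrt{2\Lambda/(n_c-2\Lambda)}$ and let $\bar\mu_c$ solve
$$\sum_{r\le T}I_c^r\,\varphi\Bigl(\frac{u_c\,(y_c^r-\bar\mu_c)}{\sigma_c^2+u_c^2}\Bigr)=0 .$$
A cell $c=(i,t,e)$ has two kinds of estimate. If it is usable, one is $\bar\mu_c$, with radius $u_c$. In addition, any usable pair $c_1=(i,t,e_1)$, $c_2=(i,t,e_2)$ with $e_1\ne e_2$ gives the line through their estimates, evaluated at $e$, with radius
$$\frac{M_i}{2}|e-e_1||e-e_2|+\frac{|e-e_2|\,u_{c_1}+|e-e_1|\,u_{c_2}}{|e_1-e_2|}.\tag{1}$$
Let $(\tilde\mu_c,H_c)$ be an option of least radius, or $(0,\infty)$ if there is none. Put
$$\tau_c^2=\sigma_c^2+kH_c^2 .$$

### 4.2 Design-averaged estimates and bias bounds

Fix a candidate $a$ and weights $\psi\in\mathbb R^J$ that vanish where $H_c=\infty$. The score of calibration round $r$ is
$$Z^r=\sum_c\psi_c\bigl[I_c^r(y_c^r-\tilde\mu_c)+p_c\tilde\mu_c\bigr].$$
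Its mean given earlier rounds is $\sum_cp_c\psi_c\mu_c$. Errors in $\tilde\mu$ thus affect the variance but not the bias.

Let $\nu_c=p_c\psi_c-g_c(a)$. The weights are *balanced* if $\sum_e\nu_{(i,t,e)}=\sum_e e\,\nu_{(i,t,e)}=0$ for all $i$ and $t$. Define
$$\beta(\psi)=\sum_{i\in P}\sum_{t}M_i\int_0^1\Bigl|\sum_e\nu_{(i,t,e)}(e-x)_+\Bigr|\,dx,\qquad v(\psi)=\sum_cp_c\tau_c^2\psi_c^2,$$
with $\beta(\psi)=\infty$ for unbalanced weights and $0\cdot\infty=0$. We choose the weights by the convex program
$$w(a)=\min_\psi\ \bigl\{2\beta(\psi)+\delta\sqrt{v(\psi)}\bigr\},\tag{2}$$
and write $Z^r(a)$, $\beta(a)$, and $v(a)$ for the values at a minimizer. We call $w(a)$ the *width*. The program is joint over units because their biases add linearly while their standard errors add in squares.

### 4.3 Simultaneous lower bounds

If $w(a)=\infty$, set $\ell(a)=-\infty$. Otherwise balance forces $\psi\neq0$, so $v(a)>0$. Put $\eta=\delta\sqrt{v(a)}$ and $\lambda=\eta/(2v(a)+\eta^2)$, and let $\ell(a)$ be the unique solution of
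$$\sum_{r>T}\varphi\bigl(\lambda[Z^r(a)-\beta(a)-\ell(a)]\bigr)=L+\tfrac12T\lambda^2v(a).\tag{3}$$
The function $\varphi$ limits the influence of both heavy-tailed outcomes and large weights on rare cells.

### 4.4 Selection and guarantees

**Algorithm 1 (DAGuard).**

1. From the training half, compute $\mathcal C$, $\tilde\mu$, and $H$.
2. Solve (2) for each candidate.
3. From the calibration half, compute $\ell(a)$ by (3). A candidate passes if $\ell(a)\ge-s$.
4. Return any passing candidate, such as the one of highest estimated gain, or abstain.

**Theorem 1 (Bias, selection, and optimality guarantees).** *Assume (A1)–(A3). The following hold for every graph and number of rounds.*

*(i) If $w(a)<\infty$, then $\bigl|\mathbb E[Z^r(a)\mid\text{earlier rounds}]-G(a)\bigr|\le\beta(a)$. For the given weights, some response in $\mathcal F$ attains this bound.*

*(ii) With probability at least $1-\alpha$, $\ell(a)\le G(a)$ for all $a\in\mathcal C$. Hence $\mathrm{viol}\le\alpha$, however the passing candidate is chosen.*

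*(iii) With probability at least $1-\alpha$, all $a\in\mathcal C$ satisfy $\ell(a)\ge G(a)-w(a)$ and the following two bounds.*

- *(a) There is a universal constant $C$ such that, for every $\varepsilon\in(0,1]$ and integer $R_0\ge1/q$,*
$$R\ge \frac{Ckd^4}{\varepsilon^2}\,R_0\log\frac{JKR}{\alpha}\quad\Longrightarrow\quad w(a)\le(1+\varepsilon)\,\Delta_{R_0}(a).$$
- *(b) If $T\ge\max\{8L,\,32kd^2\Lambda/q\}$, then, with $z_{1-\alpha}$ the standard normal quantile,*
$$w(a)\le\frac{\sqrt{8\kappa L}}{z_{1-\alpha}}\,\Delta_R(a),\qquad \kappa=3+\frac k2\max_{i\in P}\frac{M_i^2}{\sigma_i^2}.$$

Appendix A.1 gives the proof. On the event in part (iii), every candidate with $G(a)\ge-s+w(a)$ passes. Bound (a) compares DAGuard with the best rule on a shorter log, and the overhead does not involve $\rho$, $M_i$, or $\sigma_i$. Bound (b) compares them on the same log. It gives a constant factor when $k$, $K$, and $M_i/\sigma_i$ are bounded.

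**The known covariance bound.** Some known noise scale is necessary, by the argument of Bahadur and Savage [5]. In each round independently, with probability $\zeta$, add $(\mu'_i-\mu_i)(x_i(a^r))/\zeta$ to every outcome $y_i^r$. This changes the response from $\mu$ to any $\mu'$ through a bounded perturbation, and it moves the law of the log by at most $R\zeta$ in total variation. A rule that is valid for all finite covariances can therefore never deploy a given allocation with probability above $\alpha$.

In the fixed-graph limit of [14], the bound need not be known. Run DAGuard with $\sigma_i=\log R$ at level $R^{-2}$. For large $R$, part (ii) gives $\mathrm{viol}\le R^{-2}$. This is summable, so the violation probability given the training half and the design also tends to zero almost surely. The weights $\psi_c=g_c(a)/p_c$ and Lemma 2 show that the width is still $O(R^{-1/2}\log^{3/2}R)$ with probability tending to one.

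## 5 Results for Growing Graphs

### 5.1 The optimal margin

Let $\mathrm{kl}(e)=e\log\frac e\rho+(1-e)\log\frac{1-e}{1-\rho}$. For $\gamma>0$, let $[e_-,e_+]=\{e\in[0,1]:\mathrm{kl}(e)\le\gamma\}$. Roughly, these are the exposures reached by $\exp(\gamma d)$ independent draws at degree $d$. Define
$$D_\gamma(t,e)=e_-^2+(2t-1)(e_--e)_+^2+(e-e_+)_+^2 .$$
This is the cost, per unit of curvature, of extrapolating a contrast between $(t,e)$ and $(0,0)$ from that interval.

Define $\Delta^{\mathrm{cond}}_R(a)$ like $\Delta_R(a)$, but require the level to hold conditionally on every assignment sequence. The power requirement stays unconditional.

**Theorem 2 (Optimal margin and cost of conditioning).** *Fix $\rho$, $\alpha$, $M_i=M$, and $\sigma_i=\sigma$. Consider graphs in which all guarded units have degree $d\to\infty$, with $\log(mK)=\exp(o(d))$. Suppose the guarded units have at most $(m/k)\exp(o(d))$ distinct neighbor sets, as holds on every regular graph. Suppose also that*
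$$\frac{\log R}{d}\to\gamma_0>0,\qquad \frac{\log(Rm/k)}{d}\to\gamma_1<\infty .$$
*Then, for any sequence of candidates $a$:*

*(i) $\Delta_R(a)=M\sum_{i\in P}D_{\gamma_1}(x_i(a))+o(m)$, and DAGuard attains this margin.*

*(ii) $\Delta^{\mathrm{cond}}_R(a)\ge M\sum_{i\in P}D_{\gamma_0}(x_i(a))-o(m)$.*

Appendix A.3 gives the proof. A conditional rule reaches only the exposures seen in $R$ draws, whereas DAGuard reaches those seen in $Rm/k$ draws, and no rule reaches further. The theorem covers disjoint copies of the complete bipartite graph $K_{k,d}$ with the side of size $k$ guarded. The overlap factor in this effective sample size is therefore unavoidable.

### 5.2 Comparison with conditional rules

The proof of part (ii) uses only Gaussian noise and a conditional level of at most $1/2$. It therefore applies to ESGuard with a nonnegative critical value, provided its slope bounds cover the responses in that proof. Indeed, ESGuard passes a candidate only if a linear estimate minus a bound on its conditional bias is at least $-s$. For an unsafe candidate and Gaussian noise, this has conditional probability at most $1/2$.

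For an example, take a $d$-regular graph, $\rho\le1/2$, $m=\lceil\rho^{-d}\rceil$, and fixed $K$. Let the candidate treat every neighbor of $P$, and let $R=m^{\chi+o(1)}$ with $\chi\in(0,1)$. Then $\gamma_0<\mathrm{kl}(1)$, so ESGuard and every conditionally valid rule need a margin of order at least $m$.

For DAGuard, the weights $\psi_c=g_c(a)/p_c$ have $\beta(\psi)=0$. Every cell has $p_c\ge\rho^{d+1}$, and Lemma 2 gives $\tau_c^2=O(d)$. On the event of Theorem 1(iii), it follows that
$$w(a)\le m^{1-\chi/2+o(1)} .$$
DAGuard thus certifies a margin of $o(m)$ with any fixed positive power of $m$ rounds, while conditional rules need $m^{1-o(1)}$ rounds. As $\chi$ approaches one, the ratio of margins on the same log approaches order $\sqrt m$.

## 6 Discussion and Conclusion

**Main findings.** The safety target can be met in finite samples while exposures are still sparse, and with near-minimax power. Averaging the bias over the randomization is essential for that power, since requiring validity for every realized design can cost a polynomial factor.

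**Scope and extensions.** Appendix A.4 extends the safety guarantee to adaptive logging and repeated decisions, both of which lie outside the theorem of [14].

The construction also controls gain when (A1)–(A3) hold for all units. Apply it with $P=\{1,\dots,n\}$ to get bounds $\ell^W$ and widths $w^W$ for $W$. Select the passing candidate with the largest $\ell^W$, giving the status quo the value zero. Apply Theorem 1(iii) to $G$ and parts (ii) and (iii) to $W$. With probability at least $1-3\alpha$,
$$W(\hat a)\ge\max\{W(a)-w^W(a):a\in\mathcal C,\ G(a)\ge-s+w(a)\}.$$

**Limitations.** The exposure mapping and the curvature bounds must still be correct. Our constants are conservative, and we do not claim that the overhead in Theorem 1(iii)(a) is sharp. When exposures are well observed or the covariance bound is loose, the studentized band of [14] may be narrower. We report no simulations.

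## A Proofs

### A.1 Proof of Theorem 1

The argument uses Lemmas 1 and 2 at the end of this subsection and Lemma 3 in Appendix A.2.

**Bias bound.** The conditional mean of the score is $\theta=\sum_cp_c\psi_c\mu_c$, so $\theta-G(a)=\sum_c\nu_c\mu_c$. By Taylor's formula,
$$\mu_i(t,e)=\mu_i(t,0)+e\,\mu_i'(t,0)+\int_0^1(e-x)_+\,\mu_i''(t,x)\,dx,$$
where $|\mu_i''|\le M_i$ almost everywhere. Balanced weights cancel the affine terms, and the remainder is at most $\beta(\psi)$ in absolute value. The choice $\mu_i''(t,x)=M_i\operatorname{sign}\sum_e\nu_{(i,t,e)}(e-x)_+$ gives equality. This proves (i).

For unbalanced weights, affine responses make the bias unbounded. In all cases, therefore, $\beta(\psi)=\sup_{f\in\mathcal F}\sum_c\nu_cf_c$.

**The width as a modulus.** For $b\in(0,\infty]^J$, define
$$\omega_a(b)=\sup\Bigl\{G_f(a):f\in2\mathcal F,\ \sum_cp_cf_c^2/b_c^2\le1\Bigr\}.$$
This is nondecreasing in each $b_c$. Also $\omega_a(xb)\le x\,\omega_a(b)$ for $x\ge1$, because $f/x\in2\mathcal F$. We claim that
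$$w(a)=\omega_a(\delta\tau).\tag{4}$$

Identify responses with their cell values in $\mathbb R^J$, and let $\mathcal U=\{f:\sum_cp_cf_c^2/\tau_c^2\le\delta^2\}$. The sets $2\mathcal F$ and $\mathcal U$ are convex and symmetric, so both contain $0$ in their relative interiors. For convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of their support functions, and the infimum is attained [20, Corollary 16.4.1].

Apply this at $g(a)=-\nu+(p_c\psi_c)_c$. The support function of $2\mathcal F$ at $-\nu$ is $2\beta(\psi)$. That of $\mathcal U$ at $(p_c\psi_c)_c$ is $\delta\sqrt{v(\psi)}$, and is infinite unless $\psi$ vanishes where $H_c=\infty$. This proves (4) and shows that (2) has a minimizer.

**Round-level variance.** Condition on a training half in the event $\mathcal E$ of Lemma 2 and on all rounds before $r$. Let $c_i$ be the cell that unit $i$ visits in round $r$, and put $F_i=\psi_{c_i}(\mu_{c_i}-\tilde\mu_{c_i})$. Then
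$$Z^r-\theta=\sum_{i\in P}\psi_{c_i}\xi_i^r+\sum_{i\in P}(F_i-\mathbb EF_i).$$
The first sum has mean zero given $a^r$, so it is uncorrelated with the second. By (A3), its variance is at most $\sum_cp_c\sigma_c^2\psi_c^2$.

For the second sum we follow [16]. The variable $F_i$ depends only on the treatments in $N_i\cup\{i\}$. Its orthogonal Hoeffding decomposition is $F_i-\mathbb EF_i=\sum_SF_{i,S}$, over nonempty $S\subseteq N_i\cup\{i\}$. Each such $S$ occurs for at most $k$ guarded units. By orthogonality and Cauchy–Schwarz,
$$\operatorname{Var}\sum_iF_i=\sum_S\mathbb E\Bigl(\sum_iF_{i,S}\Bigr)^2\le k\sum_i\operatorname{Var}F_i\le k\sum_cp_c\psi_c^2H_c^2 .$$
Hence $X_r=Z^r-\theta$ is a martingale difference sequence with conditional variance at most $v=v(a)$.

**Proof of (ii).** Candidates with $w(a)=\infty$ need no argument. For the others, apply Lemma 1 to $-X_r$ with shift zero. Except with probability $e^{-L}$,
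$$\sum_{r>T}\varphi\bigl(\lambda(Z^r-\theta)\bigr)<L+\tfrac12T\lambda^2v .$$
Since $\varphi$ is increasing, (3) gives $\ell(a)+\beta(a)<\theta$. Part (i) then gives $\ell(a)<G(a)$. The total failure probability is at most $\Pr(\mathcal E^c)+Ke^{-L}\le\alpha$. When no failure occurs, every passing candidate is safe.

**Proof of (iii).** Apply Lemma 1 to $X_r$ with shift $\eta$. The definitions of $\lambda$, $\eta$, and $\delta$ give
$$T\Bigl[\lambda\eta-\frac{\lambda^2(2v+\eta^2)}2\Bigr]=\frac{T\delta^2}{2(2+\delta^2)}=2L .$$
Therefore, except with probability $e^{-L}$,
$$\sum_{r>T}\varphi\bigl(\lambda(Z^r-\theta+\eta)\bigr)>L+\tfrac12T\lambda^2v .$$
By (3), $\ell(a)+\beta(a)>\theta-\eta\ge G(a)-\beta(a)-\eta$. Thus $\ell(a)\ge G(a)-w(a)$. With probability at least $1-\alpha$, this holds for all candidates and $\mathcal E$ occurs. It remains to bound $w(a)$ on $\mathcal E$.

Suppose $T\ge8L$ and $Tq\ge32kd^2\Lambda$. Then $\delta^2\le16L/T$, and Lemma 2 gives $H_c\le M_c/2+\sigma_c/\sqrt k$. Hence
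$$\tau_c^2\le3\sigma_c^2+kM_c^2/2\le\kappa\sigma_c^2\quad\text{for all }c.\tag{5}$$
It follows that $\delta\tau_c\le x\cdot2z_{1-\alpha}\sigma_c/\sqrt R$ with $x=\sqrt{8\kappa L}/z_{1-\alpha}$. Here $x\ge1$ because $z_{1-\alpha}^2\le2L$. Now (4) and Lemma 3(a) give bound (b).

For bound (a), put $\varepsilon'=\varepsilon/8$, and take the rare cells, $h_c$, and $\tau_c^*$ from Lemma 3(b). For a large enough universal $C$, the hypothesis implies
$$T\ge20480\,kd^4(L+\Lambda)R_0/\varepsilon'^2 .\tag{6}$$
Since $R_0\ge1/q$, both $\delta^2\le16L/T$ and (5) hold. There are two cases.

- A cell that is not rare has $Tp_c\ge8k\Lambda$ by (6). Lemma 2 gives $\tau_c^2\le2\sigma_c^2=2\tau_c^{*2}$.
- A rare cell has $M_c=8d^2h_c/\varepsilon'\le8\pi d^2\tau_c^*/\varepsilon'$. Then (5) gives $\tau_c^2\le320\,kd^4\tau_c^{*2}/\varepsilon'^2$.

In both cases (6) yields $\delta^2\tau_c^2\le\tau_c^{*2}/(4R_0)$. By (4) and Lemma 3(b),
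$$w(a)\le\frac{\Delta_{R_0}(a)}{1-\varepsilon/2}\le(1+\varepsilon)\Delta_{R_0}(a).\qquad\square$$

**Lemma 1 (Catoni's inequality [6, 23]).** *Let $X_r$ be martingale differences with conditional variances at most $v_r$. Let $v_r$ and $\lambda_r\ge0$ be predictable, and let the shift $\eta$ be constant. For any $x>0$, with probability at least $1-e^{-x}$, for all $u$,*
$$\sum_{r\le u}\varphi\bigl(\lambda_r(X_r+\eta)\bigr)>\sum_{r\le u}\Bigl[\lambda_r\eta-\tfrac12\lambda_r^2(v_r+\eta^2)\Bigr]-x .$$

*Proof.* We have $e^{-\varphi(y)}\le1-y+y^2/2$. This is an equality for $y\le0$, and for $y>0$ it follows from $(1+y+y^2/2)(1-y+y^2/2)\ge1$. The conditional mean of $\exp\{-\varphi(\lambda_r(X_r+\eta))\}$ is therefore at most $\exp\{-\lambda_r\eta+\lambda_r^2(v_r+\eta^2)/2\}$. The running product of the ratios is a nonnegative supermartingale starting at one. Apply Ville's inequality. $\square$

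**Lemma 2 (Envelopes).** *There is a training-half event $\mathcal E$ of probability at least $1-\alpha/2$ on which every cell satisfies $|\tilde\mu_c-\mu_c|\le H_c$ and*
$$H_c\le\sigma_c\sqrt{\frac{8\Lambda}{Tp_c}}\ \text{ if }Tp_c\ge8\Lambda,\qquad H_c\le\frac{M_c}2+2d\sigma_c\sqrt{\frac{8\Lambda}{Tq}}\ \text{ if }Tq\ge8\Lambda .$$

*Proof.* Fix a cell $c$ of unit $i$ and an integer $N\in(2\Lambda,T]$. Put $u=\sigma_c\sqrt{2\Lambda/(N-2\Lambda)}$. Use the filtration that reveals $a^r$ before $y^r$. Let $\lambda_r=u/(\sigma_c^2+u^2)$ on the first $N$ visits to $c$, and $\lambda_r=0$ otherwise.

Apply Lemma 1 to $\xi_i^r$ and to $-\xi_i^r$, with shift $u$ and $x=\Lambda$. If $n_c=N$, the right side at time $T$ equals $Nu^2/(2(\sigma_c^2+u^2))-\Lambda=0$. The estimating function for $\bar\mu_c$ is then positive at $\mu_c-u$ and negative at $\mu_c+u$. A union bound over $c$ and $N$ shows that $|\bar\mu_c-\mu_c|\le u_c$ for all usable cells, except with probability $2JTe^{-\Lambda}=\alpha/4$.

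The line through the true values at $e_1$ and $e_2$ has error at most $(M_i/2)|e-e_1||e-e_2|$ at any $e\in[0,1]$. The radii (1) are therefore valid as well.

By the Chernoff bound, all cells with $Tp_c\ge8\Lambda$ have $n_c\ge Tp_c/2$, except with probability $Je^{-\Lambda}\le\alpha/8$. For these cells $n_c-2\Lambda\ge Tp_c/4$, which gives the first bound on $H_c$. The second follows from (1) applied to the adjacent cells in the definition of $q$. $\square$

### A.2 Lower bounds on the certification margin

**Lemma 3 (Lower bounds for all tests).**

*(a) $\Delta_R(a)\ge\omega_a\bigl(2z_{1-\alpha}\sigma/\sqrt R\bigr)$, where $\sigma=(\sigma_c)_c$.*

*(b) Let $\varepsilon'\in(0,1/8]$ and $h_c=\varepsilon'M_c/(8d^2)$. Call $c$ rare if $R_0p_c\le\varepsilon'^2/160$. Put $\tau_c^*=\max\{\sigma_c,h_c/\pi\}$ for rare cells and $\tau_c^*=\sigma_c$ otherwise. Then*
$$\Delta_{R_0}(a)\ge(1-4\varepsilon')\,\omega^*,\qquad\text{where }\omega^*=\omega_a\Bigl(\frac{\tau^*}{2\sqrt{R_0}}\Bigr).$$

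*Proof.* Throughout, take independent $N(0,\sigma_i^2)$ noise. Adding a response $\mu^0$ that is affine in exposure preserves $\mathcal F$. Since some guarded unit has $x_i(a)\ne(0,0)$, a multiple of $\mu^0_i(t,e)=t+e$ gives $G_{\mu^0}(a)$ any prescribed value.

(a) Take $f\in2\mathcal F$ with $R\sum_cp_cf_c^2/\sigma_c^2<4z_{1-\alpha}^2$. Let $\mu^\pm=\mu^0\pm f/2$, with $G_{\mu^-}(a)=-s-\zeta$ for some $\zeta>0$. Given the assignments, the two laws are Gaussian. Their squared Mahalanobis distance $Q$ has mean $R\sum_cp_cf_c^2/\sigma_c^2$. By Jensen's inequality, the total variation distance between the logs is
$$\mathbb E\bigl[2\Phi(\sqrt Q/2)-1\bigr]\le2\Phi\bigl(\sqrt{\mathbb EQ}/2\bigr)-1<1-2\alpha .$$
No test has both errors at most $\alpha$, so $\Delta_R(a)\ge G_f(a)-\zeta$. Let $\zeta\to0$ and take the supremum over $f$. By scaling, the strict constraint does not change this supremum.

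(b) We add random variation at the rare cells, which hides a shift even when the noise is small.

*Interpolation.* Grid values bounded by $h$ in absolute value extend to a function whose derivative is $8hd^2$-Lipschitz. To see this, give the function zero slope at each grid point and join adjacent points by two parabolic arcs of equal width.

*The priors.* Let $U_c$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $V$ interpolate the values $h_cU_c$ at rare cells and zero at other cells. Then $V\in\varepsilon'\mathcal F$. For any $f$ feasible for $\omega^*$, the random responses
$$\mu^\pm=\mu^0\pm(1-\varepsilon')f/2+V$$
lie in $\mathcal F$.

*Fluctuation of the target.* The variable $G_V(a)$ has mean zero and variance at most $S^2=\sum_{c\text{ rare}}g_c(a)^2h_c^2$. We claim that $S\le\varepsilon'\omega^*/2$. If $S>0$, set $\bar f_c=2g_c(a)h_c^2/(\varepsilon'S)$ at rare cells and zero elsewhere. Then $|\bar f_c|\le M_c/(4d^2)$, so $\bar f$ extends to a member of $2\mathcal F$. Moreover,
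$$R_0\sum_c\frac{p_c\bar f_c^2}{\tau_c^{*2}}\le\frac{\varepsilon'^2}{160}\cdot\frac{4\pi^2}{\varepsilon'^2}<\frac14 .$$
Thus $\bar f$ is feasible, and $\omega^*\ge G_{\bar f}(a)=2S/\varepsilon'$.

*Distance between the mixtures.* Write $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity contracts under Markov kernels, is subadditive over products, and bounds the squared total variation distance; see [21, Section 2.4] for the last two facts.

Given the assignments, observations from different cells are independent under each mixture. Consider a cell with $N$ visits. If $N=0$, it contributes nothing. Otherwise there are two bounds.

- Its data are a Gaussian vector plus an independent term from $V$. Contraction gives $\mathsf H^2\le Nf_c^2/(4\sigma_c^2)$.
- If the cell is rare, its data also arise by adding independent noise to copies of the scalar $\mu^\pm_c$. The square root of the density of $h_cU_c$ has a derivative with squared $L^2$ norm $\pi^2/(4h_c^2)$. Contraction gives $\mathsf H^2\le\pi^2f_c^2/(4h_c^2)$.

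Each cell therefore contributes at most $Nf_c^2/(4\tau_c^{*2})$. The assignments have the same law under both mixtures. Summing over cells and averaging over assignments gives
$$\mathsf H^2\le\frac{R_0}4\sum_c\frac{p_cf_c^2}{\tau_c^{*2}}\le\frac1{16}.$$
The total variation distance is at most $1/4$.

*Conclusion.* Choose $\mu^0$ so that $G_{\mu^-}(a)$ has mean $-s-3S-\zeta$, with $\zeta>0$. By Chebyshev's inequality, $|G_V(a)|\le3S$ with probability at least $8/9$. In that case $a$ is unsafe under $\mu^-$, and $G_{\mu^+}(a)\ge-s+\Delta'$, where $\Delta'=(1-\varepsilon')G_f(a)-6S-\zeta$.

A test that works at a margin of at most $\Delta'$ would pass with probability at most $\alpha+1/9$ under one mixture and at least $1-\alpha-1/9$ under the other. The difference is at least $5/18>1/4$, a contradiction. Hence $\Delta_{R_0}(a)\ge\Delta'$. Let $\zeta\to0$, take the supremum over $f$, and use $6S\le3\varepsilon'\omega^*$. $\square$

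### A.3 Proof of Theorem 2

Write $\mathcal I_\gamma=\{e\in[0,1]:\mathrm{kl}(e)\le\gamma\}$. Its endpoints are continuous in $\gamma$, so $D_\gamma(t,e)$ is continuous in $\gamma$, uniformly in $(t,e)$. Also $0\le D_\gamma\le2$. We use the standard binomial bounds
$$p_{(i,t,e)}\ge\frac{\min\{\rho,1-\rho\}}{d+1}\exp(-d\,\mathrm{kl}(e)),\qquad \Pr[e_i(a^r)\notin\mathcal I_\gamma]\le2\exp(-d\gamma).\tag{7}$$
Fix $\varepsilon\in(0,\gamma_0)$. In each step, we let $\varepsilon\to0$ after $d\to\infty$.

**Upper bound in (i).** By (7), $q\ge\exp(-o(d))$, while $L$ and $\Lambda$ are $\exp(o(d))$. On $\mathcal E$, Lemma 2 gives $H_c\le M/2+o(1)$. Hence $\delta^2\tau_c^2\le(k/R)\exp(o(d))$ for all cells, where the $o(d)$ term is deterministic.

Take $f$ feasible for $\omega_a(\delta\tau)$. Let $A_i$ be the largest $|f_c|$ over the cells of unit $i$ with exposure in $\mathcal I_{\gamma_1-\varepsilon}$. By (7),
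$$\sum_iA_i^2\le\frac kR\exp\{d(\gamma_1-\varepsilon)+o(d)\}=m\exp\{-\varepsilon d+o(d)\}.$$
Cauchy–Schwarz gives $d\sum_iA_i=o(m)$.

Let $u_-$ and $u_+$ be the extreme grid points of $\mathcal I_{\gamma_1-\varepsilon}$, which are distinct for large $d$. The mean value theorem gives $|f_i'(t,u_\pm)|\le2dA_i+2M/d$. Up to errors of order $dA_i+1/d$, Taylor's formula then gives, at grid points $e$,
$$-f_i(0,0)\le Mu_-^2,\qquad f_i(t,e)\le M(u_--e)_+^2+M(e-u_+)_+^2 .$$
When $t=0$ and $e<u_-$, we instead integrate $|f_i'(0,x)|\le|f_i'(0,u_-)|+2M(u_--x)$ over $[0,e]$. Up to the same error, this gives
$$f_i(0,e)-f_i(0,0)\le M\bigl[u_-^2-(u_--e)^2\bigr].$$

The points $u_\pm$ lie within $1/d$ of the endpoints of the interval. Summing over $i$ and using (4), we obtain on $\mathcal E$
$$w(a)\le M\sum_iD_{\gamma_1-\varepsilon}(x_i(a))+o(m).$$
By Theorem 1(ii) and (iii), the test $\mathbf 1\{\ell(a)\ge-s\}$ works at this margin.

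**Lower bound in (i).** Use Gaussian noise and affine shifts $\mu^0$ as in Lemma 3. With $[e_-,e_+]=\mathcal I_\gamma$, define
$$f^\gamma_i(t,e)=M\bigl[(2t-1)(e_--e)_+^2+(e-e_+)_+^2\bigr].$$
This response lies in $2\mathcal F$, vanishes on $\mathcal I_\gamma$, and has $G_{f^\gamma}(a)=M\sum_iD_\gamma(x_i(a))$.

Take $\gamma=\gamma_1+\varepsilon$ and $\mu^\pm=\mu^0\pm f^\gamma/2$, with $G_{\mu^-}(a)=-s-\zeta$ for $\zeta>0$. Apply (7) with a union bound over rounds and distinct neighbor sets. The probability that any guarded unit records an exposure outside $\mathcal I_\gamma$ is at most
$$2R\,(m/k)\exp\{-d\gamma+o(d)\}\to0 .$$
Outside this event, the two logs have the same conditional law. Their total variation distance thus tends to zero, uniformly in $\zeta$. It follows that $\Delta_R(a)\ge G_{f^\gamma}(a)$ for large $d$.

**Proof of (ii).** Take $\gamma=\gamma_0+\varepsilon$ and $\mu^+=\mu^0+f^\gamma/2$, with
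$$G_{\mu^+}(a)=-s+G_{f^\gamma}(a)-\varepsilon m .$$
For a given assignment sequence, let $P'$ be the set of guarded units that record an exposure outside $\mathcal I_\gamma$. By (7), $\mathbb E|P'|\le2mR\exp(-d\gamma)=o(m)$.

Set $\mu_i^-=\mu_i^+$ for $i\in P'$ and $\mu_i^-=\mu_i^0-f_i^\gamma/2$ otherwise. Then $\mu^-\in\mathcal F$. Given these assignments, the log has the same law under $\mu^-$ and $\mu^+$. Moreover,
$$G_{\mu^-}(a)\le-s-\varepsilon m+2M|P'|,$$
which is below $-s$ with probability $1-o(1)$ by Markov's inequality.

A test of conditional level at most $1/2$ therefore passes under $\mu^+$ with probability at most $1/2+o(1)$, which is below $1-\alpha$ for large $d$. Hence $\Delta_R^{\mathrm{cond}}(a)\ge G_{f^\gamma}(a)-\varepsilon m$. $\square$

### A.4 Adaptive logging and repeated decisions

Weaken (A1) so that, given the past, the treatments in a round are independent with known probabilities that may depend on the past. Keep the candidates and envelopes from the first $T$ rounds. For each candidate and each $r>T$, choose from the past a number $\lambda_r\ge0$ and weights that are balanced for the current cell probabilities. Let $Z^r$, $\beta_r$, and $v_r$ be the resulting score, bias bound, and variance bound. A round without balanced weights is skipped. The candidate passes at time $u$ if
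$$\sum_{T<r\le u}\Bigl[\varphi\bigl(\lambda_r(Z^r-\beta_r+s)\bigr)-\tfrac12\lambda_r^2v_r\Bigr]\ge L .$$

**Lemma 4 (Safety at all times).** *The probability that an unsafe candidate passes at any time is at most $\alpha$.*

*Proof.* The proof that $|\tilde\mu_c-\mu_c|\le H_c$ for all cells uses only the martingale property of the noise. It still holds with probability at least $1-\alpha/4$. On that event, the bias and variance calculations of Appendix A.1 apply to each round given the past.

For an unsafe candidate, the conditional mean $\theta_r$ of $Z^r$ satisfies $\theta_r\le G(a)+\beta_r<\beta_r-s$. Hence $Z^r-\beta_r+s<Z^r-\theta_r$. Apply Lemma 1 to $\theta_r-Z^r$ with shift zero. The candidate ever passes with probability at most $e^{-L}$, and a union bound over $\mathcal C$ completes the proof. $\square$
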